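# Community Detection from a Single Snapshot of Gossip Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-community gossip model with stubborn agents, pairs communicate with weight $w_s$ inside a community and $w_d$ across communities. The communities are known to be recoverable from a trajectory. We ask what a single state vector reveals. For two large communities of equal size, a vanishing fraction of stubborn agents, and independent continuously distributed initial states, there is a sharp threshold at $w_s=2w_d$. If $w_s\le 2w_d$, no estimator asymptotically beats random guessing at any time, even if it also sees the unordered states at all earlier times. If $w_s>2w_d$, one snapshot beats random guessing after a constant number of interactions per agent, and continues to do so for an exponentially long time. The algorithm rests on the fact that small integer relations among the current states determine almost all of the recent pattern of interactions.

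## I. INTRODUCTION

When the edges of a network are hidden, its communities have to be inferred from a process that runs on it. Xing, He, Fang, and Johansson [1], [2] studied this problem for gossip dynamics with stubborn agents [3]. In their block model, time averages along one trajectory separate the two communities exactly when the stubborn averages of the communities differ. Any ratio $w_s/w_d\ne1$ is enough. Blind community detection [4], [5] uses the complementary kind of data, namely one snapshot from each of many trajectories.

A discussion that happens once and is polled once provides only one snapshot of one trajectory. The closest results for such data need a diverging ratio. Xing and Johansson [6] cluster one transient state on a stochastic block model. They obtain almost exact recovery when, among other conditions, the ratio of link probabilities is $\omega(\log n)$. Becchetti et al. [7] read communities from the signs of current states when the cut holds an $o(1/\log^2 n)$ fraction of the edges. Their protocol for denser cuts uses changes of states over time. These methods are efficient and allow sparse graphs, but they do not say what one snapshot can achieve at a bounded ratio.

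We settle this question for the balanced version of the model in [1]. The contributions are the following.

1. For $w_s\le2w_d$, we bound the accuracy of every estimator, uniformly in time.
2. For every ratio, we show that one snapshot determines the recent interaction pattern around almost every agent.
3. For $w_s>2w_d$, we give an estimator that beats random guessing. It needs no condition on the stubborn states. It uses exhaustive search, so the threshold is established in the information-theoretic sense.

Several tools are borrowed. The threshold is of Kesten–Stigum type [8]. Second moments of likelihood ratios are standard for block models [9], and linear estimators built from flows come from [10]. Propagating weights backward in time is the usual duality for averaging [11]. Lemma 2 is a density evolution argument like those for spatially coupled codes [12], and reading a tree from its circuits is in the spirit of [13].

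**Notation and definition.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. A vector of signs is *balanced* if its entries sum to zero.

Section II states the problem, Section III gives the results, and Section IV concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

There are $n=N+m$ agents, of which $N$ are regular and $m\ge0$ are stubborn. Agent $i$ has a label $\sigma_i\in\{\pm1\}$ and a state $x_i(t)\in\mathbb R$. At each step an ordered pair $(i,j)$ is drawn independently, with probability $w_s$ if $\sigma_i=\sigma_j$ and $w_d$ otherwise. Each regular member of the pair adopts the average of the two states. Nothing else changes.

For communities of equal size, the probability of $(i,j)$ is
$$
\frac{1+\theta\sigma_i\sigma_j}{n^2},\qquad \theta:=\frac{w_s-w_d}{w_s+w_d}.
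$$
Thus $w_s>2w_d$ means $\theta>1/3$. Put $p:=(1+\theta)/2$.

The accuracy of an estimate $\hat\sigma\in\{\pm1\}^N$ is the fraction of regular agents that it labels correctly, up to a global sign:
$$
\operatorname{Acc}(\hat\sigma)=\frac12+\frac{|\langle\hat\sigma,\sigma\rangle|}{2N}.
$$
Inner products run over the regular agents.

**Problem.** Given $x(t)$ at one time $t$, for which ratios $w_s/w_d$ can $\mathbb E\operatorname{Acc}$ stay bounded away from $1/2$ as $n\to\infty$?

## III. MAIN RESULTS

We first determine what a snapshot loses and what it retains, and then build the estimator.

### A. Model Analysis

**Assumption 1.**
(i) The parameter $\theta\in(-1,1)\setminus\{0\}$ is fixed and known.
(ii) The stubborn agents are known, as are their labels and states. Their labels are balanced and their states are arbitrary constants.
(iii) The regular labels form a uniformly random balanced vector.
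(iv) The regular initial states are i.i.d. with a law that has no atoms, independently of the labels and the drawn pairs.

The *anonymous history* is the sequence of multisets $\{x_i(s): i\text{ regular}\}$, $0\le s\le t$.

**Theorem 1.** (Impossibility) Suppose Assumption 1 holds and $w_s\le2w_d$. For all $n,m,t$, every possibly randomized estimator based on $x(t)$ and the anonymous history satisfies
$$
\mathbb E\operatorname{Acc}\le\frac12+\frac12\left(\frac{24(m+\theta^{-2})}{n}\right)^{1/4}.
$$

To describe what is retained, call a step a *meeting* if it draws two distinct regular agents. Meetings cut the time line of each regular agent into *segments*, the first of which is *initial* and the last *final*.

The *diagram* has the meetings as vertices and the segments as edges, directed forward in time. Each meeting has two incoming and two outgoing segments. Final segments carry the names of their agents. The diagram records neither the times nor which outgoing segment continues which incoming one.

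The neighborhood $\mathcal N_r(i)$ consists of the meetings within graph distance $r$ of the last meeting of $i$, together with their segments.

The diagram leaves arithmetic traces. For instance, if $i$ meets $j$, then $h$ meets $l$, and then $j$ meets $h$, we have $2x_j=x_i+x_l$. We use these traces as follows.

- $\mathcal B_k$ is the set of nonzero $b\in\mathbb Z^N$ with at most $k$ nonzero entries, each at most $2^k$ in absolute value.
- A *relation* is a vector $b\in\mathcal B_k$ with $\langle b,x(t)\rangle=0$.
- A *circuit* is an inclusion-minimal support of a relation.
- A *certificate* is a triple $(S_1,S_2,S_3)$ of disjoint nonempty sets whose pairwise unions are circuits. Its *value* is $\sum_{j\in S_1}b_jx_j(t)/\sum_{j\in S_1}b_j$, for a chosen relation $b$ with support $S_1\cup S_2$. It is discarded if the denominator vanishes.

The *reading procedure* for agent $i$ has three steps.

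1. List the certificates with $i\in S_1$, and create one meeting for each distinct value.
2. Whenever three distinct values satisfy $2v=v'+v''$, draw segments from $v'$ and $v''$ to $v$.
3. Whenever a set in a listed certificate is a singleton $\{j\}$, attach the final segment of $j$ to that certificate's value.

It returns the radius-$r$ neighborhood of $i$ in the resulting graph. It fails unless this is a tree with two incoming and two outgoing segments at each meeting. For fixed $k$ it takes polynomially many arithmetic operations.

**Assumption 2.** As $n\to\infty$, we have $m/n\to0$, $t/n\to\infty$, and $t\le e^{c_0n}$, where $c_0:=(1-|\theta|)/1600$. The initial law and the stubborn states may vary with $n$.

**Theorem 2.** (Memory of a snapshot) Suppose Assumptions 1 and 2 hold. For every $r$ and $\varepsilon>0$ there is $k$ such that, w.h.p., the reading procedure returns $\mathcal N_r(i)$ for all but $\varepsilon n$ regular agents $i$.

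### B. Community Detection Algorithm

Give each segment the label of its agent. When a meeting is reached along a segment, call the other segment on the same side (incoming or outgoing) *turning*, and the two on the opposite side *straight*. Locally, the labels obey the following *broadcast rule*, independently at each meeting.

- With probability $p$, all three new segments inherit the label.
- Otherwise, the turning segment and one uniformly chosen straight segment take the opposite label, and the other straight segment inherits it.

A straight step therefore has correlation $p$, and a turn has correlation $\theta$. The squared correlations sum to
$$
\kappa:=2p^2+\theta^2=1+\tfrac12(3\theta-1)(1+\theta),
$$
which exceeds one exactly when $w_s>2w_d$.

A *tie* is a meeting whose outgoing segments are both final. Let $U$ be the set of agents in ties. For $i\in U$, let $i'$ be its partner and $e_i$ its incoming segment at the tie. Delete all ties from the diagram, leaving their incoming segments as dead ends. In what remains, let $\mathcal T_i$ be the radius-$r$ neighborhood of the meeting where $e_i$ starts.

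Given constants $D$ and $\eta\le1$, call $\mathcal T_i$ *informative* if it is a tree and there are coefficients $a_j$ on its final segments such that $Z=\sum_ja_j\sigma_j$ satisfies
$$
\mathbb E[\sigma_{e_i}Z]=1,\qquad \mathbb EZ^2\le D,\qquad \sum_ja_j^2\le\eta. \tag{1}
$$
The expectations refer to the broadcast rule on this fixed tree, so (1) depends only on its shape.

Let row $i$ of $M\in\mathbb R^{U\times N}$ be the solution of (1) of least norm, or zero if $\mathcal T_i$ is not informative. With $\psi$ denoting truncation to $[-2D,2D]$, define the score
$$
G(y)=\sum_{i\in U}\big(\psi(z_{i'})z_i-\mu z_i^2\big),\qquad z=My. \tag{2}
$$
It tests whether a candidate labeling $y$ predicts that tied agents share a label. The total contribution of the tie containing $i$ is determined by $y$ and $\mathcal N_{r+2}(i)$.

**Algorithm 1** (Community detection from one snapshot)

*Input:* $x(t)$, and constants $D,\mu,\gamma,\eta,r,\zeta,k$ that depend only on $\theta$.
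*Output:* An estimate $\hat\sigma$.

1. Run the reading procedure with radius $r+2$ for every regular agent.
2. For each agent whose returned neighborhood places it in a tie, compute half of that tie's contribution to (2). Let $\hat G(y)$ be the sum.
3. Among the $y\in\{\pm1\}^N$ with $\hat G(y)\ge3\gamma n$, choose an inclusion-maximal list whose distinct members satisfy $|\langle y,y'\rangle|\le\zeta n$.
4. Output a uniformly random member of the list, or any vector if it is empty.

**Theorem 3.** (Recovery) Suppose Assumption 1 holds and $w_s>2w_d$. There are constants for Algorithm 1 and numbers $c,T>0$, all depending only on $\theta$, such that
$$
\mathbb E\operatorname{Acc}(\hat\sigma)\ge\tfrac12+c
$$
whenever $n\ge T$, $m\le n/T$, and $Tn\le t\le e^{c_0n}$.

**Remark 1.** Accuracy $1-o(1)$ is unattainable under Assumption 2. Exchanging the names of two tied agents throughout the history preserves the law of the process. It also preserves $x(t)$, unless one of them later meets a stubborn agent. By Lemma 1 below, a fraction $(1-p)/2+o(1)$ of the agents are in such exchangeable ties with opposite labels. Hence $\mathbb E\operatorname{Acc}\le1-(1-p)/4+o(1)$ for every estimator.

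**Remark 2.** If the initial law has a fixed bounded density and $t=O(n\log n)$, Theorems 2 and 3 need only $O(\log n)$ binary places of each state. The constants may then depend on the density and on the implied constant. The proof is at the end of Appendix B.

## IV. CONCLUSION

With few stubborn agents, one snapshot of balanced gossip dynamics allows better-than-random community detection exactly when $w_s>2w_d$. Adding the whole anonymous history does not move this threshold. It remains open whether the threshold can be reached in polynomial time, and whether recovery persists beyond exponential times. Unequal communities and averaging weights other than $1/2$ are also not covered.

## APPENDIX

### A. Proof of Theorem 1

We may assume $N\ge n/2$, since otherwise the bound exceeds one.

*Step 1: exchanging labels.* Modify the process so that after each meeting the two participants exchange labels with probability $1/2$. Their states are equal at that moment, so the exchange does not alter the multiset of regular (label, state) pairs. This multiset is therefore the same Markov chain in both processes.

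Both laws are invariant under permutations of the regular agents. Given the multisets, the arrangement at time $t$ is thus uniform in both. It follows that the observations and the time-$t$ labels have the same joint law in the two processes.

We work with the modified process. Its labels $\sigma(s)$ are stationary. The observations are functions of $x(0)$ and the drawn pairs $\omega_1,\dots,\omega_t$, and $x(0)$ is independent of the labels and pairs.

*Step 2: a monotone quantity.* Put
$$
C_{ij}(s)=\mathbb E[\sigma_i(s)\sigma_j(s)\mid\sigma(0),\omega_1,\dots,\omega_s],\qquad
q_s=\frac1{N^2}\sum_{i,j\text{ regular}}\mathbb E\,C_{ij}(s)^2 .
$$
Conditioning also on $\sigma(1)$ gives $q_{s+1}\le q_s$, by the Markov property and stationarity. Let $q=\lim q_s$.

Extend the stationary process of labels and pairs to negative times, and reveal $\sigma(-s)$ and all later pairs up to time $t$. Cauchy–Schwarz gives $\mathbb E\langle\hat\sigma,\sigma(t)\rangle^2/N^2\le\sqrt{q_{t+s}}$ for every $s$. Hence
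$$
\mathbb E\operatorname{Acc}\le\tfrac12+\tfrac12q^{1/4}. \tag{3}
$$

*Step 3: relative entropy.* Let $\Lambda_s$ be the likelihood ratio of $(\omega_1,\dots,\omega_s)$, given $\sigma(0)$, with respect to i.i.d. uniform pairs. Write $\mathbb E_0$ for expectation under uniform pairs.

Given $\sigma(0)$ and the first $s$ pairs, the next pair is $(i,j)$ with probability $(1+\theta C_{ij}(s))/n^2$, and $\sum_{i,j}C_{ij}(s)=0$. Also $(1+u)\log(1+u)-u\ge u^2/3$ for $|u|\le1$. The chain rule and Jensen's inequality give
$$
\frac{\theta^2sq}{12}\le\mathbb E\log\Lambda_s\le\log\mathbb E_0\Lambda_s^2. \tag{4}
$$

*Step 4: the second moment.* The ratio $\Lambda_s$ is the average, over the exchange coins, of the product of the factors $1+\theta\sigma_i\sigma_j$ along the drawn pairs. Its square involves two label processes $\sigma,\tau$ with the same start, the same pairs, and independent coins.

Let $h$ count the regular agents with $(\sigma_i,\tau_i)=(+,+)$, and put $\bar h=N/2-h$. The types $(-,-)$, $(+,-)$, $(-,+)$ then have $h,\bar h,\bar h$ members. Thus $\mathbb E_0\Lambda_s^2$ is a row sum of $Q^s$ for a nonnegative matrix $Q$ indexed by $h$. By balance, row $h$ of $Q$ sums to
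$$
\frac1{n^2}\sum_{i,j}(1+\theta\sigma_i\sigma_j)(1+\theta\tau_i\tau_j)=1+\frac{\theta^2(2(h-\bar h)+m)^2}{n^2}.
$$
The count $h$ changes only when two regular agents differ in both labels and exactly one coin exchanges them. So $Q$ is tridiagonal, with
$$
Q_{h,h-1}=\frac{(1-\theta)^2h^2}{n^2},\qquad Q_{h,h+1}=\frac{(1-\theta)^2\bar h^2}{n^2}.
$$
A diagonal similarity replaces $h^2$ and $\bar h^2$ here by $h(\bar h+1)$ and $\bar h(h+1)$. The row sums become
$$
1+\frac{\theta^2(2(h-\bar h)+m)^2-(1-\theta)^2(h-\bar h)^2+(1-\theta)^2N/2}{n^2}.
$$
For $\theta\le1/3$ we have $4\theta^2\le(1-\theta)^2$, so these sums are at most $1+2(1+\theta^2m)/n$. The same bound holds for the spectral radius of $Q$.

Divide (4) by $s$ and let $s\to\infty$ to get $q\le24(m+\theta^{-2})/n$. Now apply (3). ∎

### B. Proof of Theorem 2

The *depth* of step $s$ is $2(t-s)/n$. "Down" means toward the past. A neighborhood is *clean* if it is a tree and none of its segments is initial or contains a contact with a stubborn agent.

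Define a random tree $\mathbb T$ by starting a final segment at depth $0$, heading down, with a uniform label. Each segment travels an independent $\operatorname{Exp}(1)$ distance. If it reaches depth $0$, it stops and is final. Otherwise it ends at a meeting, from which two straight segments continue in the same direction and one turning segment leaves in the opposite direction. Labels follow the broadcast rule, independently of the lengths.

**Lemma 1.** Fix $r$. Let $f$ be a bounded function of a radius-$r$ neighborhood with its labels and depths, ignoring names, and almost everywhere continuous in the depths. Then $N^{-1}\sum_if(\mathcal N_r(i))\to\mathbb Ef(\mathbb T)$ in probability. The fraction of neighborhoods that are not clean tends to zero in probability.

*Proof.* Given the labels, a fixed regular agent has a meeting with probability $(2+o(1))/n$ per step. Its partner has the same label with probability $p+o(1)$, and is uniform given its label. A stubborn contact has probability $o(1/n)$ per step.

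Explore the neighborhoods of two distinct agents. This involves boundedly many agents and a range of depths that is bounded in probability. So w.h.p. every partner is new, there is no stubborn contact, and time $0$ is not reached. The rescaled waiting times converge to independent exponentials. Listing the two straight segments in random order gives the broadcast rule.

The two neighborhoods therefore converge to those of independent copies of $\mathbb T$. Chebyshev's inequality finishes the proof. ∎

Split each meeting $g$ into a *sum node*, which holds the incoming segments, and a *copy node*, which holds the outgoing ones. Join the two by an inner edge. In a clean region, the three edges at the copy node carry the same state $v_g$. The sum node says that $2v_g$ is the sum of the incoming states.

Every node has three branches. A *formula* in a branch is a finite subtree that starts with the first edge of the branch, uses all three edges at each sum node it enters and exactly two at each copy node it enters, and ends in final segments.

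**Lemma 2.** Almost surely every branch of $\mathbb T$ contains a formula. In a branch containing the root segment, the formula can be chosen to contain it.

*Proof.* Let $\alpha(u)$ be the probability that a segment heading down from depth $u$ starts a formula. Let $\beta(u)$ be the probability that a segment heading up from depth $u$ does not. Conditioning on the next meeting gives
$$
\alpha(u)=\int_u^\infty e^{u-v}\big[1-\beta(v)(1-\alpha(v)^2)\big]dv,
$$
$$
\beta(u)=\int_0^ue^{v-u}\big[1-\alpha(v)(1-\beta(v)^2)\big]dv .
$$
Hence $\beta(0)=0$ and
$$
\alpha'=-(1-\alpha)(1-\beta-\alpha\beta),\qquad \beta'=(1-\beta)(1-\alpha-\alpha\beta).
$$
The function $\Phi=(1-\alpha)(1-\beta)(1-\alpha-\beta-\alpha\beta)$ satisfies $\partial_\beta\Phi=2\alpha'$ and $\partial_\alpha\Phi=-2\beta'$. It is therefore constant, equal to $(1-\alpha(0))^2$.

If $\Phi>0$, then $-\alpha'\ge\Phi$ on $[0,\infty)$, which contradicts $\alpha\ge0$. So the solution starts at the equilibrium $(1,0)$ and stays there. This handles the branches pointing away from the root, including those that start with an inner edge.

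For a branch containing the root, take the path to the root and add a formula in the side branch at each sum node. ∎

Given $b\in\mathbb Z^N$, put weight $b_j$ on the final segment of $j$ and propagate the weights backward in time. An inner edge receives the sum of the outgoing weights, and each incoming segment receives half of that. A stubborn contact halves the weight.

Then $\langle b,x(t)\rangle$ is the weighted sum of the regular initial states, plus a term in the stubborn states. Say that $b$ *dies* if all weights at time $0$ vanish. By Assumption 1(iv), almost surely every integer vector orthogonal to $x(t)$ dies. Call a meeting *active* if one of its outgoing weights is nonzero.

**Lemma 3.** For fixed $k$, w.h.p. every $b\in\mathcal B_k$ that dies has at most $6k+6$ active meetings.

*Proof.* Follow the set of agents with nonzero weight backward in time. An active meeting enlarges this set by one, unless both participants belong to it. In that case, called a collision, the set shrinks by at most two.

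Put $C=4/(1-|\theta|)$. When the set has size $h\le n/4$, the next active meeting is a collision with conditional probability at most $Ch/n$. To die at the $j$th active meeting requires at least $j/3$ collisions. For $j\le j_0:=\lfloor n/(192C)\rfloor$ and a starting size at most $2j$, this has probability at most
$$
2^j(3Cj/n)^{j/3}=(24Cj/n)^{j/3}\le2^{-j}.
$$
The sum over $6k+6<j\le j_0$ is $O(n^{-k-1})$, as one sees by splitting it at $j=\sqrt n$.

If $b$ dies after more than $j_0$ active meetings, the set has size at most $2j_0$ before the last $j_0$ of them. A union bound over that time gives probability at most $t2^{-j_0}$, which is exponentially small. Finally, $|\mathcal B_k|=O(n^k)$. ∎

We now prove the theorem. By Lemmas 1 and 2, we can choose $k$ so that, w.h.p., all but $\varepsilon n$ agents $i$ have the following two properties.

(a) Each branch at each copy node of $\mathcal N_{r+2}(i)$ has a formula with at most $k/2$ final segments. In the branch toward $i$, the formula contains the final segment of $i$.

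(b) $\mathcal N_R(i)$ is clean.

Assume also the conclusion of Lemma 3 for $5k$. Everything below then takes place within a distance of $i$ that is bounded in terms of $r$ and $k$. We take the constant $R$ larger than this bound.

*Circuits.* Call a finite subtree *elementary* if it uses three edges at each of its sum nodes, exactly two at each of its copy nodes, and has only final segments as leaves. It is the union of the paths between its leaves, and it contains no other elementary tree.

An elementary tree with $l\le k$ leaves has $l-2$ sum nodes. It carries nonzero weights that obey the propagation rules, with zero weight on all other edges. These can be scaled to have the form $\pm2^j$ with $0\le j\le l-2$. So its leaves support a relation.

Conversely, take a relation whose support contains an agent near $i$. By Lemma 3, the component of nonzero-weight edges at that agent lies in the clean region. It uses three edges at each of its sum nodes and at least two at each of its copy nodes. Pruning it gives an elementary tree.

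So the circuits near $i$ are exactly the leaf sets of elementary trees with at most $k$ leaves. A relation supported on such a circuit has nonzero weights exactly on that tree.

*Certificates.* Take a certificate with $i\in S_1$. The union of the trees of $S_1\cup S_2$ and $S_1\cup S_3$ is connected and not elementary. It therefore uses all three edges at the copy node of some meeting $g$.

The three sets together meet all three branches at this node, while any two of them meet at most two. Each set thus meets a branch that the others miss, so each occupies its own branch.

The equations in the branch of $S_1$ give $\sum_{j\in S_1}b_jx_j(t)=\lambda v_g$ with $\lambda\ne0$. Constant states satisfy the same equations, so $\lambda=\sum_{j\in S_1}b_j$. The value of the certificate is therefore $v_g$. If one of its sets is $\{j\}$, the corresponding formula has no sum node, so the final segment of $j$ leaves $g$.

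By (a), every meeting of $\mathcal N_{r+2}(i)$ has a listed certificate. Every final segment at such a meeting appears in it as a singleton.

*Segments.* Suppose certified meetings satisfy $v_g=v_{g'}$ or $2v_g=v_{g'}+v_{g''}$. Substituting their certificates and clearing denominators gives either zero or a vector of $\mathcal B_{5k}$ orthogonal to $x(t)$. Its weights stay in the clean region. The identity is therefore a linear combination of the sum-node equations there.

In a tree, a family of $j$ sum nodes connected through copy nodes has $2j+1$ neighboring copy nodes. At most $j-1$ of these are shared. So a combination using this family involves at least $j+2$ meeting values.

It follows that distinct certified meetings have distinct values, and that each three-term identity is the equation of one sum node. Step 2 of the procedure thus draws only true segments. It draws all nonfinal segments of $\mathcal N_r(i)$, because all meetings of $\mathcal N_{r+2}(i)$ are certified. ∎

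*Proof of Remark 2.* The expected number of time-ordered chains of $h$ steps, in which consecutive steps share an agent, is at most $\binom th(4/n)^{h-1}$. For $t=O(n\log n)$, w.h.p. all chains therefore have length $O(\log n)$. Every nonzero initial weight is then at least $n^{-O(1)}$ in absolute value.

The bounded density and a union bound give a constant $C$ such that, w.h.p., $|\langle b,x(t)\rangle|>n^{-C}$ for all $b\in\mathcal B_{5k}$ that do not die. Perform each test in its integer form, on rounded states, with tolerance $n^{-C}/2$. This accepts every exact identity and only vectors that die. The proof above uses nothing more. ∎

### C. Proof of Theorem 3

It suffices to prove $\liminf\mathbb E\operatorname{Acc}\ge\frac12+2c$ under Assumption 2. Indeed, if no $T$ worked, counterexamples with $T\to\infty$ would form a sequence satisfying that assumption.

**Lemma 4.** Let $\theta>1/3$. There are $D,c_1>0$ such that, for every $\eta>0$, some $r$ has the following property. With probability at least $c_1$, the first meeting of $\mathbb T$ is a tie and the trees of both its incoming segments are informative.

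*Proof.* Fix an incoming segment $e_0$ of the first meeting. For a segment $e$ beyond it, let $\rho(e)$ be the product of the correlations, $p$ or $\theta$, along the path from $e_0$ to $e$. For a meeting $g$, let $\rho(g)$ be the value on the segment that reaches $g$.

Give final segments masses $f_j\ge0$. Let $f(e)$ be the total mass at or beyond $e$, and put $a_j=f_j/\rho(j)$. If the paths to $j$ and $j'$ separate at $g$, their label correlation is at most $\rho(j)\rho(j')/(\theta\rho(g))^2$. So, for a fixed shape,
$$
\mathbb E[\sigma_{e_0}Z]=f(e_0),\qquad \mathbb EZ^2\le\theta^{-2}\sum_e\frac{f(e)^2}{\rho(e)^2}. \tag{5}
$$
We construct suitable masses. The construction may use depths, because only the existence of a solution to (1) is at issue.

Let $I=[2\ell^2,4\ell^2]$. From a meeting $g$ with depth in $I$, a *block* is a path of $\ell$ segments, leading away from the root, such that:

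- each segment has length at most $\ell$;
- the path ends at a depth in $I$;
- none of its first $\ell$ meetings, counting $g$, is a tie.

A block stays at depth at least $\ell^2$. Let $\nu(g)$ be the expected sum of $\rho(g')^2/\rho(g)^2$ over the ends $g'$ of blocks from $g$, given the depth and arrival direction of $g$.

Then $\nu(g)/\kappa^\ell$ is the probability of forming a block for a random path that takes each straight segment with probability $p^2/\kappa$ and turns with probability $\theta^2/\kappa$. Each initial direction has probability at least $\theta^2/\kappa$. Ignoring the boundary at depth $0$, reflection symmetry shows that the total displacement points toward the center of $I$ with at least this probability. Subtracting the probabilities of a long segment or a tie gives
$$
\nu(g)\ge\kappa^\ell\big(\theta^2/\kappa-2\ell e^{-\ell}\big)\ge2
$$
for a large fixed $\ell$.

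Condition on $e_0$ reaching a meeting $g_0$ with depth in $I$. Let $g_0$ be generation $0$, and let generation $h+1$ consist of the ends of blocks from generation $h$. Define
$$
\varphi(g_0)=1,\qquad \varphi(g')=\varphi(g)\frac{\rho(g')^2}{\rho(g)^2\nu(g)} .
$$
The generation sums of $\varphi$ form a martingale of mean one. In generation $h$ we have $\varphi(g)\le2^{-h}\rho(g)^2$.

Stop at generation $H$. A meeting $g$ there has exactly one final segment with conditional probability $\pi(g)\ge e^{-4\ell^2}$. When it does, give that segment mass $\varphi(g)/\pi(g)$. The paths that carry mass avoid ties and lie within radius $r=\ell H$.

Below, $C$ denotes constants independent of $H$. For $g$ in any generation, write the mass beyond it as $\varphi(g)Y(g)$. Given the tree up to that generation, $Y(g)$ is the terminal value of a martingale of mean one. Its increment $j$ generations later has second moment at most $C2^{-j}$. This is because distinct subtrees are independent, one step multiplies mass by a bounded factor, and the relative weights are at most $2^{-j}$ with expected sum one. Thus the conditional second moment of $Y(g)$ is at most $C$.

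Every segment other than $e_0$ that carries mass lies at most $\ell$ steps beyond a generation meeting. Therefore
$$
\mathbb E\sum_e\frac{f(e)^2}{\rho(e)^2}\le C\sum_{h=0}^H\mathbb E\sum_{g\text{ in generation }h}\frac{\varphi(g)^2}{\rho(g)^2}\le2C,
\qquad \mathbb E\sum_ja_j^2\le C2^{-H}.
$$
By the Paley–Zygmund and Markov inequalities, the following hold together with probability bounded below independently of $H$: $f(e_0)\ge1/2$, the sum in (5) is at most a constant, and $\sum_ja_j^2=O(2^{-H})$. Dividing $a$ by $f(e_0)$ gives (1) for large $H$.

Finally, with positive probability the first meeting is a tie and both incoming segments reach depths in $I$. The two subtrees are then conditionally independent. ∎

Set $\mu=c_1\theta/(4D)$ and $\gamma=c_1\theta/20$. For an informative tree,
$$
\mathbb E[\sigma_{e_i}\psi(Z)]\ge1-\frac{\mathbb EZ^2}{2D}\ge\frac12.
$$
The two incoming labels of a tie have correlation $\theta$, and the broadcasts beyond them are conditionally independent and symmetric under a sign change. Given the shape, the product term in (2) at $y=\sigma$ thus has mean at least $\theta/2$ if both trees are informative. Otherwise it is zero.

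By Lemma 1, $G(\sigma)/n$ converges in probability to a limit of at least $c_1\theta/2-\mu D=5\gamma$. So
$$
G(\sigma)\ge4\gamma n\quad\text{w.h.p.} \tag{6}
$$

The next lemma shows that high scores arise in only boundedly many ways.

**Lemma 5.** There are $\eta,c_2,J>0$, independent of $r$, such that w.h.p. there exist sets $P_1,\dots,P_J\subseteq U$ with the following property. Every $y\in\{\pm1\}^N$ with $G(y)\ge2\gamma n$ satisfies $|\sum_{i\in P_h}(My)_i|\ge c_2n$ for some $h$.

*Proof.* Put $F(z)=\sum_{i\in U}\psi(z_{i'})z_i$ and $A=2D/\mu$. If $G(y)\ge2\gamma n$, then $z=My$ satisfies $F(z)\ge2\gamma n$ and $\|z\|\le A\sqrt n$.

*The ties are fresh randomness.* Condition on the labels, the set $U$, all steps that are not ties, and the time and ordered label pair of each tie. This determines $M$. Let $\tau_i$ be the time of the last meeting of $i$ that is not a tie, or $0$ if there is none.

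The assignment of $U$ to the positions in the ties is uniform among those that match the labels and place each $i$ after $\tau_i$. Indeed, all such assignments have the same probability and produce the same conditioning data.

The *pool* of a label at a tie time $s$ consists of the agents of $U$ with that label and $\tau_i<s$ that are not used in earlier ties. Its size is fixed by the conditioning. The assignment can therefore be generated in time order, by uniform draws from the pools.

Call a tie *central* if its depth lies in $[\varepsilon,1/\varepsilon]$. By Lemma 1, w.h.p. at most $2\varepsilon n$ agents are in other ties. Also w.h.p., all pools of central ties have size at least $\xi n$, for some $\xi=\xi(\varepsilon)>0$. To see this, note that such a pool contains every agent of its label whose tie has depth below $\varepsilon$ and whose tie's incoming segments both reach depth above $1/\varepsilon$. Both size bounds are determined by the conditioning, and we assume them.

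*One vector.* Fix $z$ with $\|z\|\le A\sqrt n$. Let $\Delta(z)$ be the maximum of $|\sum_{i\in P}z_i|$ over the pools $P$ of central ties. The other ties contribute at most $2DA\sqrt{2\varepsilon}\,n$ to $F(z)$.

Truncate the linear factors $z_i$ in $F$ to $[-L,L]$. This changes their vector by at most $A^2n/L$ in $\ell^1$ norm. The term of each central tie is now bounded by $4DL$. Given the earlier ties and one participant, the other participant is uniform in a pool with at most one agent removed. So the conditional mean of the term is at most
$$
\frac{4D\,(\Delta(z)+A^2n/L+L)}{\xi n-1}.
$$
There are at most $n/2$ ties. Choose $\varepsilon$ small and then $L$ large. Azuma's inequality gives $c_3>0$, independent of $z$, $\eta$, and $r$, such that
$$
F(z)\le\gamma n+4D\Delta(z)/\xi \tag{7}
$$
with conditional probability at least $1-e^{-c_3n}$.

*All vectors.* Since $\|M\|_F^2\le\eta n$, at most $\eta n/\delta^2$ singular values of $M$ exceed $\delta$. Each $My$ is within $\delta\sqrt n$ of the span of their left singular vectors. The ball of radius $A\sqrt n$ in this span has a $\delta\sqrt n$-net of size at most $(1+2A/\delta)^{\eta n/\delta^2}$.

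On the ball $\|z\|\le A\sqrt n$, the functions $F$ and $\Delta$ have Lipschitz constants at most $(2D+A)\sqrt n$ and $\sqrt n$. Choose $\delta$ small, and then $\eta$ so small that the net has at most $e^{c_3n/2}$ points. Then w.h.p. (7) holds on the whole net, and $G(y)\ge2\gamma n$ implies
$$
\Delta(My)\ge\frac{\gamma\xi n}{8D}=:2c_2n .
$$

Each agent enters and leaves the pools once. So there are boundedly many pools $P_1,\dots,P_J$ such that every pool differs from one of them in at most $(c_2/A)^2n$ agents. By Cauchy–Schwarz, this replacement changes the sum of $z$ by at most $c_2n$. ∎

Take $\eta\le1$ from Lemma 5 and then $r$ from Lemma 4. The entries of $M$ are at most one in absolute value, and each row and column has at most $3^{r+1}$ nonzero entries. Hence $\|M\|\le3^{r+1}$.

Each agent's contribution to $G$ or $\hat G$ is bounded in terms of $r$ and $\theta$. By Theorem 2 we can therefore choose $k$ so that, w.h.p., $|\hat G(y)-G(y)|\le\gamma n$ for all $y$.

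Set $\zeta=c_2^2/(2\cdot9^{r+1})$, where we may assume $c_2\le1$. By (6), the true labeling is eligible in Step 3 of Algorithm 1. By maximality, some member of the list satisfies $|\langle y,\sigma\rangle|>\zeta n$.

It remains to bound the length of the list, which we do as in the Johnson bound. Every member has $G(y)\ge2\gamma n$. By Lemma 5, it satisfies $|\langle u_h,y\rangle|\ge c_2n$ for some $h$, where $u_h=M^T\mathbf 1_{P_h}$ and $\|u_h\|^2\le9^{r+1}n$.

Suppose $q$ members share the same $h$. Adding them with suitable signs and applying Cauchy–Schwarz gives
$$
(qc_2n)^2\le9^{r+1}n\,(qn+q^2\zeta n),
$$
so $q\le1/\zeta$. The list thus has at most $J/\zeta$ members, and
$$
\liminf_{n\to\infty}\mathbb E\operatorname{Acc}(\hat\sigma)\ge\frac12+\frac{\zeta^2}{2J}. \qquad ∎
$$

## REFERENCES

[1] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Community detection for gossip dynamics with stubborn agents," *IEEE Conference on Decision and Control*, 2020. arXiv:2003.14028.

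[2] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Community structure recovery and interaction probability estimation for gossip opinion dynamics," *Automatica*, vol. 154, 111105, 2023.

[3] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Mathematics of Operations Research*, vol. 38, 2013.

[4] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[5] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, "Blind identification of stochastic block models from dynamical observations," *SIAM Journal on Mathematics of Data Science*, vol. 2, 2020.

[6] Y. Xing and K. H. Johansson, "Almost exact recovery in gossip opinion dynamics over stochastic block models," arXiv:2312.02415, 2023.

[7] L. Becchetti, A. Clementi, P. Manurangsi, E. Natale, F. Pasquale, P. Raghavendra, and L. Trevisan, "Average whenever you meet: Opportunistic protocols for community detection," *European Symposium on Algorithms*, 2018. arXiv:1703.05045.

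[8] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Annals of Mathematical Statistics*, vol. 37, 1966.

[9] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probability Theory and Related Fields*, vol. 162, 2015.

[10] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Annals of Applied Probability*, vol. 10, 2000.

[11] D. Aldous and D. Lanoue, "A lecture on the averaging process," *Probability Surveys*, vol. 9, 2012.

[12] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[13] W. H. Cunningham and J. Edmonds, "A combinatorial decomposition theory," *Canadian Journal of Mathematics*, vol. 32, 1980.
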